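# Robust matrix completion at a bounded oversampling ratio: a sharp computational threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust matrix completion (RMC), a low rank matrix is estimated from a sample of its entries after an adversary has changed a fraction $\alpha$ of them in each row and column. We determine how many entries this takes for a random $n\times n$ matrix of rank $r$, when the goal is an arbitrarily small relative error and $n\to\infty$. With unlimited computation, $O(nr)$ entries suffice for every $\alpha<1/4$, and recovery is impossible for $\alpha>1/4$. Efficient methods have a second transition, at $\alpha_0\approx0.239$. We give an algorithm, polynomial in $n$ for each fixed rank, that needs $O(nr)$ entries for $\alpha<\alpha_0$ and $O(nr^2)$ entries for $\alpha<1/4$. The implied constants do not depend on $r$. For $\alpha>\alpha_0$ we prove a matching $\Omega(nr^2)$ lower bound for estimators of low coordinate degree. The main tool is a central limit theorem for the error of an estimate that the adversary has helped to shape.

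## 1 Introduction

Let $X=L^*+S^*$, where $L^*\in\mathbb R^{n\times n}$ has rank $r$ and $S^*$ is a sparse matrix of outliers. The RMC problem asks for $L^*$ given the entries of $X$ on a random set $\Omega$. Two numbers describe its difficulty. One is the oversampling ratio $|\Omega|/(r(2n-r))$, the number of observations per degree of freedom. The other is the fraction $\alpha$ of corrupted observations in a row or column.

Vaknin Laufer and Nadler (2025) compare their Gauss–Newton method RGNMR with other methods along these two axes. On matrices with random factors, they measure how much corruption each method survives at a fixed oversampling ratio. We ask for the limit of such comparisons: *how many adversarial outliers can an efficient method tolerate if the oversampling ratio may not grow with the rank?*

**Related work.** Without outliers, Keshavan et al. (2010) obtain a small error from $O(nr)$ entries for matrices with bounded entries. For exact recovery, see the recent results of Cai et al. (2026) and Hariri (2026). A constant fraction of outliers can be corrected when their locations are random (Candès et al., 2011; Chen et al., 2013).

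The constant
$$\alpha_0=\mathbb P(|g|>\tau)\approx0.239,\qquad \tau=\sqrt{2\ln2},\quad g\sim N(0,1),$$
is the breakdown point of $\ell_1$ decoding from dense Gaussian measurements (Dwork et al., 2007; Karmalkar and Price, 2019; Xu et al., 2022). Those results concern a particular loss, and they use the fact that the residual of every fixed estimate is exactly Gaussian. For regression, computational lower bounds based on conditional moments appear in Damian et al. (2024) and Diakonikolas et al. (2026). Our hard instance borrows that principle.

**Limitations of existing guarantees.** For adversarial locations, the standard guarantees require $\alpha=O(1/r)$ and an oversampling ratio at least of order $r$ (Cherapanamjeri et al., 2017; Vaknin Laufer and Nadler, 2025). Bounds that allow a constant $\alpha$, such as those of Klopp et al. (2017), have an error term that does not decrease with more samples. None of these locates a threshold.

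**Our contributions.** We establish the phase diagram of Table 1 for matrices whose factors have uniformly random unit rows.

| Corruption rate | Unlimited computation | Our algorithm | Low-degree lower bound |
|---|---|---|---|
| $\alpha<\alpha_0$ | $O(1)$ | $O(1)$ | |
| $\alpha_0<\alpha<1/4$ | $O(1)$ | $O(r)$ | $\Omega(r)$ |
| $\alpha>1/4$ | impossible | | |

*Table 1: Oversampling ratio for a fixed small relative error, as $n\to\infty$.*

The main difficulty is to reach $\alpha_0$. In matrix completion the residual of an intermediate estimate need not be Gaussian, since the adversary influences both estimated factors. We show that an ideal estimate becomes so after a bounded subdivision. Whatever has been learned so far, the rows and columns can be split into a number of classes independent of $r$, such that the residual is nearly Gaussian on most blocks (Lemma A.3).

## 2 The SPR algorithm

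Write $\mathbb E|\Omega|=dn$. For $Z\in\mathbb R^{n\times n}$ define
$$\operatorname{av}(Z)=\frac1{n^2}\sum_{i,j}Z_{ij},\qquad \operatorname{av}_\Omega(Z)=\frac1{dn}\sum_{(i,j)\in\Omega}Z_{ij}.$$
Products and functions of $n\times n$ matrices are entrywise. The max-norm $\gamma_2(Z)$ is the least value of $\max_i\|a_i\|\max_j\|b_j\|$ over factorizations $Z_{ij}=\langle a_i,b_j\rangle$. It is a norm, it is submultiplicative under entrywise products, and the nuclear norm of $Z$ is at most $n\gamma_2(Z)$.

Our method, spectral partition refinement (SPR), maintains a partition $\mathcal P$ of the rows and a partition $\mathcal Q$ of the columns. Their elements are called *parts*. A *probe* of $(\mathcal P,\mathcal Q)$ is an array $\Psi\in[-1,1]^\Omega$ in which $\Psi_{ij}$ depends only on the part of $i$, the part of $j$ and the value $X_{ij}$. Its *dense model* $\tilde\Psi$ solves the semidefinite program
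$$\min_{\tilde\Psi\in[-1,1]^{n\times n}}\ \max_{\gamma_2(Z)\le1}\ \big[\operatorname{av}_\Omega(\Psi Z)-\operatorname{av}(\tilde\Psi Z)\big].\tag{1}$$

> **Algorithm 1: SPR**
>
> **Input:** the observed entries; $r,d,\alpha$; parameters $\eta,h,\omega,T$.
>
> 1. Replace each observed $X_{ij}$ by the nearest point of $h\mathbb Z\cap[-\sqrt r,\sqrt r]$. Let $\mathcal P_0,\mathcal Q_0$ have one part each.
> 2. For $\ell=0,\dots,T$:
>    - For every $\pm1$-valued probe of $(\mathcal P_\ell,\mathcal Q_\ell)$, solve (1) to accuracy $\omega$.
>    - Collect the unit singular vectors of these dense models with singular value at least $\omega n/2$. Round their entries to multiples of $\omega^3/(100\sqrt n)$.
>    - Let $\mathcal P_{\ell+1},\mathcal Q_{\ell+1}$ be the coarsest refinements on whose parts all the rounded vectors are constant.
> 3. Return a consistent candidate, found as in Section 2.1.

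To see where $\alpha_0$ comes from, let $\Lambda_*\subseteq\Omega$ be the set of outliers and put $\phi_1(x)=|x|-2(|x|-\tau)_+$. Before rounding, every observed entry satisfies
$$\operatorname{sign}(X)\,L^*\ \ge\ |L^*|-2|L^*|1_{\Lambda_*}\ \ge\ \phi_1(L^*)-2\tau1_{\Lambda_*}.\tag{2}$$
The event $|g|>\tau$ carries half of $\mathbb E|g|$, so $\mathbb E\phi_1(g)=2\tau\alpha_0$. Hence, if the entries of $L^*$ are nearly Gaussian and $\alpha<\alpha_0$, the probe $\operatorname{sign}(X)$ correlates with $L^*$. Later rounds apply this argument to residuals.

### 2.1 Selecting a candidate

Divide the unit sphere of $\mathbb R^r$ into finitely many *patches* of diameter at most $\eta/\sqrt r$. Let $\mathcal N$ contain one point from each patch. A *candidate* is a matrix $\hat L_{ij}=\sqrt r\langle\hat u_i,\hat v_j\rangle$ with all $\hat u_i,\hat v_j\in\mathcal N$. The *excess* of a set $\Lambda\subseteq\Omega$ is
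$$\operatorname{ex}(\Lambda)=\sum_i\big(|\Lambda_{(i,\cdot)}|-\alpha|\Omega_{(i,\cdot)}|\big)_++\sum_j\big(|\Lambda_{(\cdot,j)}|-\alpha|\Omega_{(\cdot,j)}|\big)_+,$$
where the subscripts select a row or a column. A candidate is *consistent* if:

- **(a)** the histograms of $(\hat u_i)$ and $(\hat v_j)$ are within $\eta/r$, in total variation, of the uniform measure of the patches;
- **(b)** the set of observed entries with $|X_{ij}-\hat L_{ij}|>5\eta$ has excess at most $\eta dn$.

SPR cuts each part of $\mathcal P_{T+1}$ into as few pieces as possible of size at most $\eta^2n/(r|\mathcal N||\mathcal P_{T+1}|)$, and does likewise for the columns. It tests every candidate whose factors are constant on pieces. The number of such candidates is bounded independently of $n$.

## 3 Recovery guarantees

**Notations.** We write $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms, and $\nu$ for the uniform law on the unit sphere of $\mathbb R^r$. Throughout, $r\ge2$.

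**Assumptions.**

**Assumption 1.** $L^*_{ij}=\sqrt r\langle u_i,v_j\rangle$, where the $u_i$ and $v_j$ are independent with law $\nu$.

**Assumption 2.** Each entry is observed independently with probability $p=d/n$.

**Assumption 3.** The outliers satisfy $\operatorname{ex}(\Lambda_*)\le n$. Their locations and values may depend on $L^*$ and $\Omega$.

For fixed $r$, both the incoherence and the condition number of $L^*$ tend to one. The usual corruption model is $\operatorname{ex}(\Lambda_*)=0$. We allow a slack of one entry per row on average because $d$ may be constant.

**Main theorems.**

**Theorem 3.1.** *Let $\varepsilon>0$. Let $k=1$ and $\alpha<\alpha_0$, or let $k=2$ and $\alpha<1/4$. There is $C=C(\alpha,\varepsilon)$ such that the following holds for every fixed $r$. Under Assumptions 1 and 2 with $d\ge Cr^k$, with probability tending to one as $n\to\infty$, SPR with suitable parameters returns a matrix with*
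$$\|\hat L-L^*\|_F\le\varepsilon\|L^*\|_F$$
*for every corruption satisfying Assumption 3. Its running time is $f(r,\alpha,\varepsilon)\,n^{O(1)}$.*

A function of the data has *coordinate degree* at most $D$ if it is a sum of square integrable terms, each depending on at most $D$ positions of the matrix. A term may use both the observed values and the pattern of missing entries at these positions. The class contains all degree-$D$ polynomials in arbitrary entrywise transforms of the data. Lower bounds for such classes are a standard form of evidence for computational hardness (Schramm and Wein, 2022; Kunisky, 2025).

**Theorem 3.2.** *For every $\alpha>\alpha_0$ there is $r_0$ such that the following holds. Suppose Assumptions 1 and 2 hold with $r_0\le r\le n^{1/50}$ and $r\le d\le r^2/8$. There is a random entrywise corruption that satisfies Assumption 3 with probability tending to one, and for which, when $n$ is large,*
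$$\mathbb E\|\hat L-L^*\|_F^2\ge\Big(1-\frac{9r}n\Big)\mathbb E\|L^*\|_F^2$$
*for every estimator $\hat L$ whose entries have coordinate degree at most $n^{1/100}$.*

Such estimators barely improve on the zero matrix. If $d\ge C(\alpha)\log n$, the same corruption has excess zero with high probability. The next theorem shows that the data nevertheless determine $L^*$ to high accuracy.

**Theorem 3.3.** *For $\alpha<1/4$ and $\varepsilon>0$ there are $\eta$ and $C$, independent of $r$, such that the following holds for every fixed $r$ and $h\le\eta$. Under Assumptions 1 and 2 with $d\ge Cr$, with probability tending to one, for every corruption satisfying Assumption 3 a consistent candidate exists, and all consistent candidates have relative error at most $\varepsilon$.*

For nontrivial correlation, as opposed to small error, the threshold $\alpha_0$ is also attained in polynomial time when $r$ grows with $n$.

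**Proposition 3.4.** *Let $\alpha<\alpha_0$, and let $r$ and $d/r$ exceed a constant depending on $\alpha$. Let $\tilde\Psi$ be the dense model of $\operatorname{sign}(X)$, computed to accuracy $1/\sqrt d$. Under Assumptions 1–3, with probability tending to one, $2(\alpha_0-\alpha)\tilde\Psi$ has squared relative error at most $1-3(\alpha_0-\alpha)^2$.*

**Remark 3.5.** The familiar sign ambiguity rules out $\alpha>1/4$. Multiply the rows and columns of $L^*$ by independent random signs to get $L'$. Take each $X_{ij}$ from $L^*$ or $L'$ by a fair coin. The entries of a row or column are then corrupted independently with probability $1/4$, so Assumption 3 holds with probability at least $0.99$ once $d$ is large. The joint law is symmetric in $L^*$ and $L'$, and $\|L^*-L'\|_F=(\sqrt2+o(1))\|L^*\|_F$. Every estimator therefore has relative error at least $0.7$ with probability at least $1/2-o(1)$.

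**Comparison to other recovery guarantees.** On this model, the local guarantee for RGNMR requires $\alpha=O(1/r)$ and $d\gtrsim\max\{r\log n,r^2\}$. Theorem 3.1 allows $\alpha=0.23$ with $d=O(r)$. Theorem 3.2 indicates that at $\alpha=0.24$ the factor $r^2$ cannot be removed. In return, the earlier guarantees give exact recovery and cover all incoherent matrices. Exact recovery is impossible at constant $d$, since some rows are never observed.

## 4 Limitations and future research

SPR serves to locate the threshold and is not a practical method. The function $f$ is enormous, and $C$ comes from a compactness argument. It is open whether small error can be reached up to $\alpha_0$ in time polynomial in both $n$ and $r$.

Theorem 3.2 is unconditional, but it covers a restricted class of estimators rather than all polynomial time algorithms. We also treat only one random ensemble. Other spectra, dense noise, and the boundary values $\alpha_0$ and $1/4$ remain to be studied.

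## A Proofs of Theorems 3.1 and 3.3

### A.1 Auxiliary lemmas

The four lemmas below are proved in Appendix C. The first two adapt standard tools: the Rademacher bound for the max-norm (Srebro and Shraibman, 2005), dense models obtained by duality (Gowers, 2010), and weak regularity (Frieze and Kannan, 1999).

**Lemma A.1.** *With probability at least $1-1/n$, every $Z$ satisfies $\big|\operatorname{av}_\Omega|Z|-\operatorname{av}|Z|\big|\le17\gamma_2(Z)/\sqrt d$.*

The lemma also controls $(|Z|-a)_+=\frac12(|Z-a|+|Z+a|)-a$ for $a\ge0$, and $\min(Z^2,1)=\frac12(Z^2+1-|Z^2-1|)$.

**Lemma A.2.** *Suppose the event of Lemma A.1 holds and $17/\sqrt d\le\omega\le1$. For every probe $\Psi$ of $(\mathcal P_\ell,\mathcal Q_\ell)$ there is $B\in[-1,1]^{n\times n}$, constant on products of parts of $(\mathcal P_{\ell+1},\mathcal Q_{\ell+1})$, with*
$$|\operatorname{av}_\Omega(\Psi Z)-\operatorname{av}(BZ)|\le4\omega\gamma_2(Z)\quad\text{for all }Z.$$
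*The number of parts is bounded independently of $n$.*

A random unit vector $u$ is *$K$-flat* if $\mathbb Ef(u)^2\le K\int f^2d\nu$ for all polynomials $f$ of degree at most $r$. For fixed $r$, the law of large numbers shows that the empirical laws of $(u_i)$ and $(v_j)$ are $2$-flat with probability tending to one.

The analysis uses a second partition of the rows and of the columns, into *classes*. These are unknown to the algorithm. A *cell* is the intersection of a part and a class. A *block* is the product $s\times t$ of a row class and a column class, and $\operatorname{av}_{st}$ is the average over it.

Let $\bar u_i$ and $\bar v_j$ be the averages of the factor rows over the cells of $i$ and $j$. Let $M$ and $Q$ be the averages of $L^*$ and $(L^*)^2$ over products of cells, so that $M_{ij}=\sqrt r\langle\bar u_i,\bar v_j\rangle$. Put
$$E=L^*-M,\qquad\sigma_{st}^2=\operatorname{av}_{st}(E^2).$$
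Let $e_s\le1$ be the average of $\|u_i-\bar u_i\|^2$ over $s$, and define $e_t$ likewise.

**Lemma A.3 (Gaussian residuals).** *For every $\beta>0$ and $K$ there are $K'$ and $r_0$ with the following property. Let $r\ge r_0$, let the two empirical laws be $2$-flat, and let $\mathcal P,\mathcal Q$ be arbitrary. Any system of at most $K$ classes per side can be refined to at most $K'$ classes per side so that, after omitting classes covering at most a fraction $\beta$ of each side, every remaining block satisfies:*

1. *the empirical law of $E$ is within $\beta$ of $N(0,\sigma_{st}^2)$ in Wasserstein-1 distance;*
2. $\operatorname{av}_{st}|Q-M^2-\sigma_{st}^2|\le\beta$;
3. $\sigma_{st}^2\ge\max(e_s,e_t)-\beta$.

*All these quantities refer to the refined classes.*

**Lemma A.4 (Stable uniqueness).** *For $\alpha<1/4$ and $\varepsilon>0$ there is $\eta>0$, independent of $r$, with the following property. Let $(u,u')$ and $(v,v')$ be independent pairs with all four marginals equal to $\nu$. Put $z=\sqrt r\langle u,v\rangle$ and $z'=\sqrt r\langle u',v'\rangle$. Suppose that*
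$$\mathbb P(\{|z-z'|>\eta\}\cap\mathcal E)\le2\alpha\,\mathbb P(\mathcal E)+\eta$$
*for every event $\mathcal E$ determined by one of the two pairs. Then $\mathbb E(z-z')^2\le\varepsilon$.*

In Sections A.2 and A.3 we work on the following event, whose probability tends to one:

- the conclusion of Lemma A.1 holds;
- both empirical laws are $2$-flat;
- their patch histograms are within $\eta/(2r)$ of the uniform measure;
- $\operatorname{av}((L^*)^2)\ge1/2$.

We write $o_C$ for a quantity bounded by $C^{-1/2}$ times a constant independent of $r,n,C$. For every set $I$ of rows, or of columns, Lemma A.1 and Assumption 3 give
$$\operatorname{av}_\Omega(1_I)=|I|/n+o_C,\qquad\operatorname{av}_\Omega(1_I1_{\Lambda_*})\le\alpha|I|/n+o_C.\tag{3}$$
After rounding, the uncorrupted observations satisfy $|X-L^*|\le h\le\eta$.

### A.2 Proof of Theorem 3.3

Rounding the true factors to $\mathcal N$ changes each entry by at most $2\eta$. This gives a consistent candidate once $d\ge1/\eta$.

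Now let $\hat L$ be any consistent candidate. An observed entry with $|L^*-\hat L|>6\eta$ is an outlier or belongs to the set in (b). Apply Lemma A.1 to the function $[(|x|-6\eta)_+-(|x|-7\eta)_+]/\eta$ and the matrix $1_I(L^*-\hat L)$, whose max-norm is at most $2\sqrt r$. Together with (3), this yields
$$\operatorname{av}\big(1_I1\{|L^*-\hat L|>7\eta\}\big)\le2\alpha|I|/n+\eta+o_C.\tag{4}$$
By averaging, (4) also holds for weights in $[0,1]$ in place of $1_I$.

Draw a uniform row $i$. Couple it with vectors $u,u'$ of law $\nu$ that lie in the patches of $u_i,\hat u_i$, each except with probability $\eta/r$. Independently do the same for a uniform column $j$. When all four couplings succeed, $|z-L^*_{ij}|$ and $|z'-\hat L_{ij}|$ are at most $2\eta$.

For large $C$, inequality (4) with weights $\mathbb P(\mathcal E\mid i)$, and its analogue for columns, give the hypothesis of Lemma A.4 with parameter $11\eta$. Moreover, $z-L^*_{ij}$ and $z'-\hat L_{ij}$ have second moments at most $4\eta^2+8\eta$. Hence $\operatorname{av}((L^*-\hat L)^2)\le\varepsilon^2/2$ when $\eta$ is small enough in terms of $\alpha,\varepsilon$. ∎

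### A.3 Proof of Theorem 3.1

Fix $\eta\le1/20$ as in Theorem 3.3. It suffices to show that SPR tests at least one consistent candidate. Put $\phi_2(x)=\min(x^2,1)$, $\lambda_1=2\tau$ and $\lambda_2=2$. Since
$$\mathbb E\phi_1(g)=2\tau\alpha_0,\qquad\mathbb E\phi_2(g)=1-\sqrt{2/(\pi e)}>1/2,$$
we have $\delta:=\mathbb E\phi_k(g)-\lambda_k\alpha\in(0,1)$ in both cases. Set
$$\zeta=\eta^6,\quad\beta=h=\frac{\delta\zeta^2}{1000},\quad T=\Big\lceil9\Big(\frac{112}{\delta\zeta^2}\Big)^2\Big\rceil,\quad\omega=\frac{17}{\sqrt{Cr^k}}.$$
The constant $C$ is chosen last. The running time bound follows from Lemma A.2.

**Step 1: the parts determine the factors up to boundedly many choices.** We claim that for $(\mathcal P_T,\mathcal Q_T)$ there are classes, whose number is bounded in terms of $\alpha,\varepsilon$, such that
$$\frac1n\sum_i\|u_i-\bar u_i\|^2\le\zeta,\qquad\frac1n\sum_j\|v_j-\bar v_j\|^2\le\zeta.\tag{5}$$
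Applying Lemma A.3 $T$ times, starting from one class, gives a bound on the number of classes and a threshold $r_0$. If $r<r_0$, the claim follows by defining the classes through a partition of the sphere into sets of diameter at most $\sqrt\zeta$. Assume from now on that $r\ge r_0$.

Consider the potential $\operatorname{av}(M^2)+\operatorname{av}(Q^2)$. It does not decrease when cells are refined. By flatness it is at most $\operatorname{av}((L^*)^2+(L^*)^4)\le2+6=8$.

At round $\ell$, refine the classes by Lemma A.3. If (5) holds, it continues to hold after later refinements. Suppose it fails, say for the rows. We show that passing to $(\mathcal P_{\ell+1},\mathcal Q_{\ell+1})$ increases the potential by a fixed amount.

Let $I$ be the union of the remaining row classes with $e_s\ge\zeta/2$. Then $|I|\ge\zeta n/4$. Call a block *active* if $s\subseteq I$ and $t$ was not omitted. Active blocks have $\sigma_{st}^2\ge\zeta/4$. Let $J$ be the indicator of their union. Set $Z=E/\sigma_{st}$ on active blocks and $Z=0$ elsewhere. Then $\gamma_2(Z)=O(\sqrt r)$ and $\gamma_2(Z^2-J)=O(r)$, with constants independent of $r$ and $C$.

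Define $G=\Psi_1Z+\Psi_2(Z^2-J)$, where on active blocks:

- for $k=1$, we take $\Psi_1=\operatorname{sign}(X-M)$ and $\Psi_2=0$;
- for $k=2$, we take $\Psi_1=2y/(1+y^2)$ and $\Psi_2=y^2/(1+y^2)$, with $y$ equal to $(X-M)/\sigma_{st}$ clipped to $[-1,1]$.

In both cases, on $\Omega$,
$$G\ge\phi_k(Z)-\lambda_k1_I1_{\Lambda_*}-8h/\sqrt\zeta.\tag{6}$$
For $k=1$ this is the computation (2) with a rounding error. For $k=2$, on active blocks,
$$G=\frac{(1+yZ)^2}{1+y^2}-1\ge-1,$$
which settles the outliers. At other entries $yZ\ge y^2-h/\sigma_{st}$. Hence $G\ge y^2-2h/\sigma_{st}\ge\phi_2(Z)-4h/\sigma_{st}$.

The function $\phi_k$ is $2$-Lipschitz. Combining (6), (3), Lemma A.1 and item 1 of Lemma A.3 gives
$$\operatorname{av}_\Omega(G)\ge\delta\zeta/4-(5\beta+8h)/\sqrt\zeta-o_C.\tag{7}$$

On each block, $\Psi_1$ and $\Psi_2$ agree with probes of $(\mathcal P_\ell,\mathcal Q_\ell)$. Let a superscript $+$ denote averaging over products of the new cells, formed from $(\mathcal P_{\ell+1},\mathcal Q_{\ell+1})$ and the current classes. Applying Lemma A.2 block by block gives
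$$\operatorname{av}_\Omega(G)\le\operatorname{av}|Z^+|+\operatorname{av}|(Z^2)^+-J|+o_C.$$
The potential increases by $\Delta=\operatorname{av}((M'-M)^2+(Q'-Q)^2)$, where $M',Q'$ are the new versions of $M,Q$. We have
$$E^+=M'-M,\qquad(E^2)^+=(Q-M^2)+(Q'-Q)-2M(M'-M).$$
Item 2 of Lemma A.3, the bound $\operatorname{av}(M^2)\le2$ and Cauchy–Schwarz now give
$$\operatorname{av}_\Omega(G)\le(14\sqrt\Delta+4\beta)/\zeta+o_C.$$
For large $C$, comparison with (7) shows that $\sqrt\Delta\ge\delta\zeta^2/112$. This cannot happen in all of the first $T$ rounds, which proves (5).

Finally, $E_{ij}=\sqrt r\langle u_i-\bar u_i,v_j\rangle+\sqrt r\langle\bar u_i,v_j-\bar v_j\rangle$ is an orthogonal decomposition. Flatness and (5) give $\operatorname{av}(E^2)\le4\zeta$. By Markov's inequality and Lemma A.1,
$$\operatorname{av}_\Omega1\{|E|>\eta\}\le2\eta^2+o_C.\tag{8}$$
The same bound holds after any permutation of the rows and columns of $E$.

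**Step 2: a tested candidate is consistent.** Within each part of $\mathcal P_{T+1}$, sort the vectors $u_i$ by patch and fill the pieces in that order. This defines a permutation $\pi$ that preserves the parts. The patch of $u_{\pi(i)}$ is constant on all but at most $|\mathcal N||\mathcal P_{T+1}|$ pieces. Define $\pi'$ likewise, and write $A^\pi_{ij}=A_{\pi(i)\pi'(j)}$.

Some tested candidate agrees with the rounded permuted factors outside $\eta^2n/r$ rows and as many columns. It satisfies (a). Outside those rows and columns, $|X-\hat L|>5\eta$ implies that $|E^\pi|>\eta$ or $|X-M^\pi|>2\eta$. The first case is controlled by (8).

For the second case, let $M^{st}$ be constant on products of parts of $(\mathcal P_T,\mathcal Q_T)$ and equal to $M$ on $s\times t$. It also equals $M^\pi$ on $\pi^{-1}s\times\pi'^{-1}t$. The array $1\{|X-M^{st}|>2\eta\}$ is a probe, and its matrix $B^{st}$ from Lemma A.2 is invariant under $(\pi,\pi')$. For any set $I$ of rows we therefore have
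$$\begin{aligned}\operatorname{av}_\Omega\big(1_I1\{|X-M^\pi|>2\eta\}\big)&=\sum_{s,t}\operatorname{av}\big(B^{st}1_{(\pi I\cap s)\times t}\big)+o_C\\&=\operatorname{av}_\Omega\big(1_{\pi I}1\{|X-M|>2\eta\}\big)+o_C\\&\le\alpha|I|/n+2\eta^2+o_C,\end{aligned}$$
where the last line uses (3) and (8). The same holds for columns. Including the exceptional rows and columns, the excess in (b) is at most $(12\eta^2+o_C)dn\le\eta dn$. ∎

### A.4 Proof of Proposition 3.4

The entries of $L^*$ are pairwise independent with bounded fourth moments, and their law tends to $N(0,1)$ as $r\to\infty$. By Chebyshev's inequality, $\operatorname{av}((L^*)^2)\to1$, and $\operatorname{av}(\phi_1(L^*))$ is as close to $2\tau\alpha_0$ as we wish.

The value of (1) is at most $17/\sqrt d$, as shown in Section C.2. Since $\tau>1$, inequalities (2) and (3) and Lemma A.1 give $\operatorname{av}(\tilde\Psi L^*)\ge2(\alpha_0-\alpha)$. Expand the squared error and use $|\tilde\Psi|\le1$. ∎

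## B Proof of Theorem 3.2

We use standard facts on spherical harmonics (Dai and Xu, 2013). Let $Y_k(u)\in\mathbb R^{N_k}$ list an orthonormal basis of the harmonics of degree $k$. Let $P_k$ be the corresponding Gegenbauer polynomial with $P_k(1)=1$.

- We have $|P_k|\le1$ on $[-1,1]$ and $\langle Y_k(u),Y_k(v)\rangle=N_kP_k(\langle u,v\rangle)$. For independent uniform vectors, $\mathbb EP_k(\langle u,v\rangle)^2=1/N_k$.
- (Funk–Hecke) An operator with kernel $f(\langle u,v\rangle)$ acts on the harmonics of degree $k$ as the scalar $\mathbb E[(fP_k)(\langle u,v\rangle)]$.
- For $r\ge4$, the $N_k$ increase with $k$, $N_k\ge(k+1)^2$, and $r^2/2\le N_2\le r^2$. For fixed $k$, $N_k\sim r^k/k!$.

### B.1 The corruption

Let $z$ be an entry of $L^*$, with density $\varphi$. Choose $\tau_r$ so that the event $|z|>\tau_r$ carries half of $\mathbb E|z|$. Then $\mathbb P(|z|>\tau_r)\to\alpha_0$ as $r\to\infty$.

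If $|z|\le\tau_r$, set $X=z$. Otherwise set $X=-\operatorname{sign}(z)\,w$, where $w$ is independent with density proportional to $w\varphi(w)$ on $[0,\tau_r]$. For $0<y<\tau_r$, the uncorrupted entries contribute $y\varphi(y)dy$ to $\mathbb E[z;X\in dy]$. The corrupted ones contribute $-y\varphi(y)dy$. By symmetry,
$$\mathbb E[z\mid X]=0.\tag{9}$$

The entries of any one row or column are independent. For large $r$, Chernoff's bound gives $\mathbb E\operatorname{ex}(\Lambda_*)=O(ne^{-cd})\le n/2$ and $\mathbb P(\operatorname{ex}(\Lambda_*)>0)\le2ne^{-cd}$, with constants depending on $\alpha$. Resampling a factor row changes the excess by at most twice its number of observations. The Efron–Stein inequality therefore bounds the variance by $O(nd^2)=o(n^2)$, and Assumption 3 holds with probability tending to one.

### B.2 A dual certificate

We follow the dual certificate approach of Sohn and Wein (2025), using the randomness of $\Omega$. Fix a target $x=L^*_{ij}$. Regard positions as edges of the complete bipartite graph. Define $X_e$ for every edge, and put $W_e=1\{e\in\Omega\}$. For edge sets $H$ let
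$$g_H=\sum_{J\subseteq H}(-1)^{|H\setminus J|}\,\mathbb E[x\mid X_J],\qquad\Gamma=\sum_{|H|\le D}g_H\prod_{e\in H}\frac{W_e-p}{1-p}.$$

A function $f$ of coordinate degree at most $D$ is a sum of terms $f_J(X_J)\prod_{e\in J}W_e$ with $|J|\le D$. We have
$$\mathbb E\Big[\prod_{e\in J}W_e\prod_{e\in H}\frac{W_e-p}{1-p}\Big]=p^{|J|}1\{H\subseteq J\},\qquad\sum_{H\subseteq J}g_H=\mathbb E[x\mid X_J].$$
It follows that $\mathbb Efx=\mathbb Ef\Gamma$. Since $\mathbb Ex^2=1$,
$$\mathbb E(f-x)^2\ge1-\mathbb E\Gamma^2,\qquad\mathbb E\Gamma^2=\sum_{|H|\le D}\Big(\frac p{1-p}\Big)^{|H|}\mathbb Eg_H^2.\tag{10}$$

### B.3 Bounding the terms

Put $\theta_k(y)=\mathbb E[P_k(z/\sqrt r)\mid X=y]$. Then $|\theta_k|\le1$ and $\mathbb E\theta_k(X)^2\le1/N_k$. By (9), $\theta_1=0$.

The term $g_H$ vanishes in each of the following cases.

- $H$ has a leaf other than $i,j$, or a component containing neither. The value on the leaf edge, or the values in that component, are independent of $x$ and of the remaining values. The terms of $g_H$ then cancel in pairs.
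- $H$ does not connect $i$ to $j$. Negating the vectors in the component of $i$ preserves $X_H$ and negates $x$.
- $H$ is a path from $i$ to $j$. By Funk–Hecke, $\mathbb E[x\mid X_H]=\sqrt r\prod_e\theta_1(X_e)=0$, and proper subsets do not connect $i$ to $j$.

Every remaining $H$ is connected and has $|H|+1-c$ vertices for some $c\ge1$. Its *branch vertices* are $i$, $j$ and the $b$ other vertices of degree at least three. Summing degrees gives $b\le2c$. The branch vertices cut $H$ into $q=c+b+1\le4c$ paths, possibly closed, which we call *segments*. We claim that
$$\mathbb Eg_H^2\le9r\,(144q^2N_2^5)^q\,N_2^{-|H|}.\tag{11}$$

If $J$ contains only part of a segment, those edges can be removed one leaf at a time without changing $\mathbb E[x\mid X_J]$. Hence $g_H$ equals the alternating sum of $\mathbb E[x\mid X_J]$ over the $2^q$ unions $J$ of segments, with sign $(-1)^{\#\text{omitted segments}}$.

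Call a segment $S$ *long* if $|S|\ge5$. Given its endpoint vectors $a,a'$, Funk–Hecke shows that $X_S$ has density
$$\Lambda_S=1+\sum_{k\ge2}N_kP_k(\langle a,a'\rangle)\prod_{e\in S}\theta_k(X_e)$$
with respect to the product of its marginals. Let $S^-$ be $S$ with one edge deleted. Then
$$|\Lambda_S-1|\le\epsilon_S:=\sum_{k\ge2}N_k\prod_{e\in S^-}|\theta_k(X_e)|.$$
The union of the sets $S^-$ is a forest, so its edge values are independent. The $\epsilon_S$ are therefore independent, and
$$(\mathbb E\epsilon_S^2)^{1/2}\le\sum_{k\ge2}N_k^{-1}N_k^{(5-|S|)/2}\le N_2^{(5-|S|)/2}.\tag{12}$$
This also justifies the convergence of the series.

Fix the data, and call a long segment *weak* if $6q\epsilon_S\le1$. Fix which of the other segments belong to $J$. Let $\mu$ be the posterior law of the branch vectors given their values. By Bayes' rule, $\mathbb E[x\mid X_J]$ is the value of
$$F(t)=\frac{\int x\prod_S(1+t_S(\Lambda_S-1))\,d\mu}{\int\prod_S(1+t_S(\Lambda_S-1))\,d\mu}$$
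at $t_S=1\{S\subseteq J\}$, where the products run over weak segments.

Consider the complex polydisc $|t_S|\le R_S:=1/(3q\epsilon_S)$. There the product is within $e^{1/3}-1<0.4$ of one, so $F$ is analytic and $|F|\le3\sqrt r$. The alternating sum over weak segments is the sum of the Taylor coefficients of $F$ in which every exponent is positive. Since $R_S\ge2$, Cauchy's estimate bounds it by
$$3\sqrt r\prod_S(R_S-1)^{-1}\le3\sqrt r\prod_S6q\epsilon_S.$$
Each other segment contributes a factor $2$, which is at most $12q\epsilon_S$ if it is long. Thus
$$|g_H|\le3\sqrt r\;2^{\#\{S:\,|S|<5\}}\prod_{S\text{ long}}12q\epsilon_S.$$
Independence and (12) give (11).

### B.4 Summation

A graph $H$ with given $c$ is specified by $b$, the endpoints and lengths of its segments, and the labels of its vertices. There are at most $3^c(4c)^{8c}$ choices of $b$ and endpoints, and at most $n^{|H|-c-1}$ choices of labels.

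Since $np/((1-p)N_2)\le4d/r^2\le1/2$, the sum over the length of each segment contributes at most one. By (10) and (11), for an absolute constant $C_0$,
$$\mathbb E\Gamma^2\le\frac{9r}n\sum_{c=1}^D\Big(\frac{C_0D^{16}r^{40}}n\Big)^c.$$
Our hypotheses give $D^{16}r^{40}\le n^{0.96}$, so the sum is at most one for large $n$. Summing (10) over $i,j$ proves the theorem. ∎

## C Proofs of Lemmas A.1–A.4

### C.1 Proof of Lemma A.1

Consider the supremum of the deviation over $\gamma_2(Z)\le1$. Symmetrization, contraction and Grothendieck's inequality each cost a factor of at most $2$. With independent signs $\epsilon_{ij}$, the mean of the supremum is thus at most
$$\frac8{dn}\,\mathbb E\max_{a,b\in\{\pm1\}^n}\sum_{(i,j)\in\Omega}\epsilon_{ij}a_ib_j\le\frac8{dn}\sqrt{2\ln(4^n)\,dn}\le\frac{16}{\sqrt d}.$$
Changing one sampling indicator changes the supremum by at most $1/(dn)$. By Efron–Stein its variance is at most $1/(dn)$. Chebyshev's inequality completes the proof. ∎

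### C.2 Proof of Lemma A.2

By the minimax theorem, the value of (1) equals
$$\max_{\gamma_2(Z)\le1}\big[\operatorname{av}_\Omega(\Psi Z)-\operatorname{av}|Z|\big]\le17/\sqrt d.$$
The computed dense model therefore has error at most $2\omega\gamma_2(Z)$.

At most $4/\omega^2$ singular values of $\tilde\Psi$ are retained. The entries of their singular vectors are at most $2/(\omega\sqrt n)$ in absolute value, which bounds the number of parts. Truncating and rounding the SVD gives a matrix that is constant on products of new parts and within $\omega n$ of $\tilde\Psi$ in operator norm.

Let $B$ be the average of $\tilde\Psi$ over these products. Then $\|\tilde\Psi-B\|_{op}\le2\omega n$, so $|\operatorname{av}((\tilde\Psi-B)Z)|\le2\omega\gamma_2(Z)$. This proves the lemma for $\pm1$-valued probes. Every other probe is a convex combination of these. ∎

### C.3 Two further lemmas

Let $\mathcal A_r$ be the set of $r\times r$ matrices with $\|A\|_F\le\sqrt r$ and $\|A\|_{op}\le r^{1/4}$. A pair $(u,u')$ of random vectors is *$\eta$-pure* if
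$$\mathbb E\big|u^\top Au'-\mathbb E\,u^\top Au'\big|\le\eta\quad\text{for all }A\in\mathcal A_r.$$
Given a partition of the probability space into cells, the *replica pair* of $u$ consists of two independent draws of $u$ from the same random cell.

Since $\operatorname{Var}_\nu(u^\top Au)\le2\|A\|_F^2/r^2$, every $K$-flat $u$ satisfies
$$\|\mathbb Euu^\top-I/r\|_F\le\frac{\sqrt{2K}}r,\qquad\mathbb E\|Au\|^4\le\big(1+\sqrt{2K}\,r^{-1/4}\big)^2\quad(A\in\mathcal A_r).\tag{13}$$
Cauchy–Schwarz, applied to two independent copies of a pair, gives
$$\|\mathbb Euu'^\top\|_F^2\le\|\mathbb Euu^\top\|_F\,\|\mathbb Eu'u'^\top\|_F.\tag{14}$$

The next two lemmas are proved in Appendix D. The first is in the spirit of the pinning lemma of Montanari (2008).

**Lemma C.1.** *For every $\eta>0$ and $K$ there are $K'$ and $r_0$ such that the following holds for $r\ge r_0$. Let $u,u'$ be $2$-flat vectors on a probability space divided into at most $K$ classes.*

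1. *There is a refinement into at most $K'$ classes such that, apart from classes of total probability at most $\eta$, the pair $(u,u')$ is $\eta$-pure with $K'$-flat marginals conditionally on each class.*
2. *Given any finite partition $\mathcal P$, the same can be achieved for the replica pair of $u$, where the cells are the intersections of its parts with the refined classes.*

The second is a relative of the limit theorem for random projections of Diaconis and Freedman (1984). Here the two directions $v,v'$ may be dependent in any way compatible with purity.

**Lemma C.2.** *Consider a sequence in which $r\to\infty$, $\eta\to0$ and $K\le\log r$. Let $(u,u')$ and $(v,v')$ be independent $\eta$-pure pairs of $K$-flat vectors. Put $z=\sqrt r\langle u,v\rangle$ and $z'=\sqrt r\langle u',v'\rangle$. The moments of $z$ and $z'$ converge to those of $N(0,1)$. If $\mathbb Ezz'\to\varrho$, then $(z,z')$ converges in law and in all moments to the standard bivariate normal with correlation $\varrho$.*

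### C.4 Proof of Lemma A.3

Apply part 2 of Lemma C.1 to a uniform row and to a uniform column, with a small $\eta\le\beta$.

For item 3, let $C_s$ be the average of $(u_i-\bar u_i)(u_i-\bar u_i)^\top$ over $s$. By (13), $\|C_s\|_F\le\|\mathbb E[uu^\top\mid s]\|_F\le2/\sqrt r$ for large $r$. The orthogonal decomposition of $E$ in Section A.3 holds on every block. Hence
$$\sigma_{st}^2\ge r\langle C_s,\mathbb E[vv^\top\mid t]\rangle\ge e_s-2\sqrt{2K'/r}.$$
The bound with $e_t$ is symmetric.

We claim that for some $\eta=\eta(\beta)$, items 1 and 2 hold for every $K'$ once $r$ is large. Otherwise there is a sequence of violating blocks with $\eta\to0$, $r\to\infty$ and $K'\le\log r$.

In each block choose a random product of cells, with probability proportional to its size. Draw independent entries $\xi_1,\xi_2,\dots$ of $E$ from it. By Lemma C.2 and Jensen's inequality, all their moments are bounded. Along a subsequence they converge in law and in moments to an exchangeable sequence. By de Finetti's theorem, the limit is conditionally i.i.d. with a random law $\mu$. Since $\mathbb E\xi_1\xi_2=0$, this law has mean zero almost surely.

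Now $\xi_1-\xi_2=z-z'$ for the two replica pairs. By Lemma C.2, its limit is $N(0,2\sigma^2)$ for some $\sigma\ge0$. We show that $\mu=N(0,\sigma^2)$ almost surely. This is clear if $\sigma=0$. For $\sigma>0$ we use two classical theorems.

- (Hardy, 1933) If $f(x)=O(e^{-x^2/(4\sigma^2)})$ and $\int f(x)e^{itx}dx=O(e^{-\sigma^2t^2})$ uniformly on $\mathbb R$, then $f$ is a multiple of $e^{-x^2/(4\sigma^2)}$.
- (Cramér, 1936) If a sum of two independent variables is normal, then both are normal.

For an event $\mathcal E$ determined by $\mu$, consider the measure $\mathbb P(\xi_1-\xi_2\in\cdot\,;\mathcal E)$. Its density lies between zero and that of $N(0,2\sigma^2)$. Its Fourier transform $\mathbb E[1_{\mathcal E}|\hat\mu(t)|^2]$ lies between zero and $e^{-\sigma^2t^2}$. By Hardy's theorem, the measure equals $\mathbb P(\mathcal E)N(0,2\sigma^2)$.

Since $\mathcal E$ is arbitrary, $|\hat\mu(t)|^2=e^{-\sigma^2t^2}$ almost surely. Cramér's theorem gives $\mu=N(0,\sigma^2)$. The limiting $\xi_l$ are therefore independent Gaussians. This yields item 1 along the subsequence. It also yields item 2, because
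$$\operatorname{av}_{st}\big((Q-M^2-\sigma_{st}^2)^2\big)=\operatorname{Cov}(\xi_1^2,\xi_2^2)\to0.$$
This contradicts the choice of the blocks. ∎

### C.5 Proof of Lemma A.4

Take a sequence of counterexamples with $\eta\to0$. Along a subsequence, either $r\to\infty$ or $r$ is constant.

*Suppose $r\to\infty$.* Apply part 1 of Lemma C.1 to both pairs, with a purity parameter that tends to zero slowly enough that $K'\le\log r$. For the remaining classes put
$$a_s=\sqrt r\,\mathbb E[uu'^\top\mid s],\qquad b_t=\sqrt r\,\mathbb E[vv'^\top\mid t].$$
By (13) and (14) their Frobenius norms are at most $1+o(1)$. Also $\mathbb E[zz'\mid s,t]=\langle a_s,b_t\rangle$.

Fix $\theta\in(0,1)$, and call $s,t$ *neighbors* if $\langle a_s,b_t\rangle\ge1-\theta$. By Lemma C.2, $\mathbb P(|z-z'|\le\eta\mid s,t)\to0$ uniformly over the remaining blocks that are not pairs of neighbors.

Let $\mathcal E$ be the union of the classes on one side whose neighbors have total probability at most $1/2$. The hypothesis gives $\mathbb P(\mathcal E)/2\le2\alpha\mathbb P(\mathcal E)+o(1)$, so $\mathbb P(\mathcal E)\to0$. Call the other classes *typical*.

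If $s$ and $t$ are typical, then $t$ has a typical neighbor $s'$, and $s,s'$ have a common neighbor. Neighbors are at squared distance at most $2\theta+o(1)$, so $\|a_s-b_t\|_F^2\le18\theta+o(1)$. Both norms are at least $1-\theta-o(1)$. Therefore $\mathbb E[(z-z')^2\mid s,t]\le22\theta+o(1)$. The other blocks contribute $o(1)$, since fourth moments are bounded. For small $\theta$ this is a contradiction.

*Suppose $r$ is constant.* Pass to weak limits of the two pairs. Test the hypothesis against continuous weights, and use that the sets $\{|z-z'|\le a\}$ are closed. This shows that in the limit $z=z'$ has conditional probability at least $1-2\alpha>1/2$ given either pair.

Put $x=(u,u')$ and $y=(v,-v')$ in $\mathbb R^{2r}$. Write the law of $x$ as a countable sum of nonzero components indexed by distinct subspaces $W$. Each component is carried by its $W$ and gives no mass to proper subspaces of $W$. Such a decomposition is obtained by removing subspaces of positive mass in order of increasing dimension. Do the same for $y$. Since $u$ and $v$ have law $\nu$, all these subspaces have dimension at least $r$.

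If two components $W,W'$ are not orthogonal, then $\langle x,y\rangle\ne0$ almost surely on their product. If they are orthogonal, then $W'=W^\perp$ by dimension. So for each $W$, the component $W^\perp$ of $y$ has mass greater than $1/2$. There is thus only one $W$, and by symmetry only one $W'$. Hence $z=z'$ almost surely, again a contradiction. ∎

## D Proofs of Lemmas C.1 and C.2

### D.1 Proof of Lemma C.1

*Part 1.* Conditionally on a class of probability $\pi_s$, both vectors are $(2/\pi_s)$-flat. With $N$ classes, (13) and (14) give
$$\sum_s\pi_s\,r\,\|\mathbb E[uu'^\top\mid s]\|_F^2\le1+4N/r,$$
which is at most $2$ when $r\ge4N$.

If a class is not $\eta$-pure, choose a violating $A$ and split the class by the sign of $u^\top Au'-\mathbb E[u^\top Au'\mid s]$. The conditional mean of $u^\top Au'$ given this sign has variance at least $\eta^2$. Since $\|A\|_F^2\le r$, the displayed sum increases by at least $\pi_s\eta^2$.

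Split all impure classes as long as their total probability exceeds $\eta/2$. This stops within $4/\eta^3$ rounds, each of which at most doubles $N$. Finally omit the classes of probability below $\eta/(2N)$. On the rest, both vectors are $(4N/\eta)$-flat.

*Part 2.* Let $\bar u$ and $\Sigma$ be the mean and covariance of $u$ in its cell. Split each cell by the sign of $\langle w,u-\bar u\rangle$, where $w$ is a top unit eigenvector of $\Sigma$. Recording this sign at most doubles the number of classes.

Since $|\langle w,u-\bar u\rangle|\le2$, its mean absolute value in the cell is at least $\|\Sigma\|_{op}/2$. The split therefore increases $\mathbb E\|\bar u\|^2$, which is at most one, by at least $\mathbb E\|\Sigma\|_{op}^2/4$. For any $\theta>0$, boundedly many rounds achieve $\mathbb E\|\Sigma\|_{op}\le\theta^3$.

Next run the argument of part 1 on the pair $(\bar u,\bar u)$ with parameter $\theta$. The same bound on the sum applies, because $\mathbb E[\bar u\bar u^\top\mid s]\preceq\mathbb E[uu^\top\mid s]$. These splits do not change the cells. Also omit the classes with $\mathbb E[\|\Sigma\|_{op}\mid s]>\theta^2$, which have total probability at most $\theta$.

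For the replica pair on a remaining class, write
$$u^\top Au'-\bar u^\top A\bar u=u^\top A(u'-\bar u)+(u-\bar u)^\top A\bar u.$$
By Cauchy–Schwarz and (13), for large $r$ its mean absolute value is at most
$$(\mathbb E\|\Sigma\|_{op})^{1/2}\big[(\mathbb E\|A^\top u\|^2)^{1/2}+(\mathbb E\|Au\|^2)^{1/2}\big]\le3\theta.$$
It has mean zero, so the replica pair is $4\theta$-pure. Take $\theta=\eta/4$. ∎

### D.2 Proof of Lemma C.2

**Step 1: different degrees decouple.** The polynomials $G_k(z)=\sqrt{N_k}P_k(z/\sqrt r)$ converge coefficientwise to the orthonormal Hermite polynomials $h_k$. By the addition formula of Appendix B,
$$\mathbb EG_k(z)G_l(z')=\frac{\big\langle\mathbb EY_k(u)Y_l(u')^\top,\ \mathbb EY_k(v)Y_l(v')^\top\big\rangle}{\sqrt{N_kN_l}}.$$
By flatness both matrices have operator norm at most $K$. The numerator is thus at most $K^2\min(N_k,N_l)$ in absolute value, and the expression tends to zero when $k\ne l$.

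Taking $k=0$ or $l=0$ shows that the marginal moments converge to Gaussian moments. Any subsequential limit $(Z,Z')$ then satisfies
$$\mathbb E[h_k(Z')\mid Z]=c_kh_k(Z)$$
for some constants $c_k$, with $c_1=\varrho$.

It suffices to prove $c_2=\varrho^2$, by an argument of Sarmanov and Bratoeva (1967). The conditional moment $\mathbb E[Z'^k\mid Z=a]$ is a polynomial $c_ka^k+O(a^{k-1})$. Along a suitable sequence $a\to\infty$, the conditional moments of $Z'/a$ therefore tend to $c_k$. If $c_2=c_1^2$, the conditional variance tends to zero while higher moments stay bounded. Hence $c_k=\varrho^k$ for every $k$, and $(Z,Z')$ has the moments of the bivariate normal.

**Step 2: bilinear forms concentrate.** We claim that for both pairs,
$$\sup_{\|A\|_F\le\sqrt r}\operatorname{Var}(u^\top Au')\to0.\tag{15}$$
For $A\in\mathcal A_r$, this follows from purity and the fourth moment bound in (13). For general $A$, remove the singular values above $r^{1/4}$. The removed part has nuclear norm at most $r^{3/4}$. For unit vectors $a,b$, flatness bounds the $L^2$ norm of $\langle u,a\rangle\langle u',b\rangle$ by $\sqrt{3K}/r$. The removed part thus contributes $o(1)$.

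**Step 3: a fourth cumulant.** Put $w=\sqrt r\,v$, $w'=\sqrt r\,v'$ and $R=\mathbb Eww'^\top$. Then $\|R\|_{op}\le K$, and $\|R\|_F^2\le(1+o(1))r$ by (13) and (14). Define
$$\Phi_{ijab}=\mathbb E[(w_iw_j-\delta_{ij})(w'_aw'_b-\delta_{ab})],\qquad\Theta_{ijab}=\Phi_{ijab}-R_{ia}R_{jb}-R_{ib}R_{ja}.$$
Then
$$\mathbb E(z^2-1)(z'^2-1)=2\,\mathbb E(u^\top Ru')^2+\mathbb E\,\Theta(u,u,u',u').$$
The left side tends to $2c_2$. Since $\mathbb Eu^\top Ru'=\mathbb Ezz'$, the first term on the right tends to $2\varrho^2$ by (15). It remains to show that the last term tends to zero.

For two independent copies, indexed by $1$ and $2$,
$$\|\Phi\|_F^2=r^2\,\mathbb E\big[(r\langle v_1,v_2\rangle^2-1)(r\langle v_1',v_2'\rangle^2-1)\big]=O(r^2)$$
by the moment bounds of Step 1. So $\|\Theta\|_F=O(r)$. We next bound the operator norms of the matrices obtained by grouping the indices of $\Theta$.

- The grouping $(ij\mid ab)$ has norm at most $2K+2K^2\le4K^2$, by flatness.
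- The groupings $(ija\mid b)$ and $(a\mid ijb)$ therefore have norm at most $4K^2\sqrt r$.
- The grouping $(ia\mid jb)$, tested against $A,B$ of unit Frobenius norm, equals
$$\operatorname{Cov}(w^\top Aw',w^\top Bw')-\mathbb Ew^\top AB^\top w-\mathbb Ew'^\top A^\top Bw'+\langle A,B\rangle-\operatorname{tr}(A^\top RB^\top R).$$
The covariance is $o(r)$ by (15), and the other terms are $O(K^2)$. The grouping $(ja\mid ib)$ is the same by symmetry.

Let $\|\cdot\|_4$ be the Schatten 4-norm. Since $\|\cdot\|_4^4\le\|\cdot\|_{op}^2\|\cdot\|_F^2$, all these groupings have Schatten 4-norm $o(r)$.

**Step 4: the cumulant is negligible.** We iterate the noncommutative Khintchine inequality, as in Haagerup and Pisier (1993). For independent standard Gaussians $\xi_i$, expanding the trace gives
$$\mathbb E\Big\|\sum_i\xi_iA_i\Big\|_4^4\le2\Big\|\sum_iA_iA_i^\top\Big\|_F^2+2\Big\|\sum_iA_i^\top A_i\Big\|_F^2.$$
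The two squared norms are the fourth powers of the Schatten 4-norms of the row and column concatenations of the $A_i$.

Let $\xi,\xi'$ be independent standard Gaussian vectors. Applying the inequality in $\xi$ and then in $\xi'$ produces the last four groupings of Step 3. Hence $\mathbb E\|\Theta(\xi,\xi',\cdot,\cdot)\|_4^4=o(r^4)$.

Next, $\xi\xi^\top=I+\mathbb E_{\xi'}(\xi+\xi')(\xi-\xi')^\top$, and the vectors $\xi\pm\xi'$ are independent. The contraction of $\Theta$ with $I$ has Frobenius norm at most $4K^2\sqrt r$. Jensen's inequality gives $\mathbb E\|\Theta(\xi,\xi,\cdot,\cdot)\|_4^4=o(r^4)$.

Thus the degree-eight polynomial $F(u)=\|\Theta(u,u,\cdot,\cdot)\|_4^4$ satisfies $\int F\,d\nu\to0$. It is $O(K^8)$-Lipschitz on the sphere, so the Poincaré inequality gives $\operatorname{Var}_\nu F=O(K^{16}/r)$. By flatness,
$$\mathbb EF(u)\le\int F\,d\nu+\sqrt{K\operatorname{Var}_\nu F}\to0.$$
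Finally, $|\Theta(u,u,u',u')|\le F(u)^{1/4}$ for every unit vector $u'$. Therefore $c_2=\varrho^2$. ∎
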